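# Global Guarantees for Gradient Adaptation of Unconstrained Basis Functions in Regularized TD

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a global guarantee for gradient-based adaptation of the basis functions of a temporal differences (TD) method. It concerns on-policy evaluation of a finite Markov chain, not necessarily reversible, by ridge-regularized TD. The basis functions vary freely in a linear space, and derivatives are exact. We introduce a criterion that is computable from low order matrices. From almost every small initial basis, gradient descent on it converges to a basis on which the squared TD error is, for all one-stage costs at once, at most $1+\epsilon$ times the optimal value of a ridge regression on prescribed prototypes. The required number of basis functions is the information gain of the prototypes times a factor that is polylogarithmic in the horizon, for fixed $\epsilon$. The usual Bellman error criterion can fail in this setting unless there are as many basis functions as states. For optimal stopping we prove a result for a single problem, and show that the uniform guarantee is impossible.**

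## I. Overview

In basis adaptation, a cost vector of an $n$-state Markov decision process is approximated by TD in the range of an $n\times m$ matrix $\Phi$, and $\Phi$ is improved by gradient descent. Menache, Mannor, and Shimkin [1] proposed this for the Bellman error criterion. Yu and Bertsekas [2] extended it to other criteria and to optimal stopping, and remarked that the Bellman error may be a poor criterion for ill-conditioned problems. These papers and their successors, such as [3], [4], establish local properties. They leave open whether any criterion leads a gradient method to a good basis.

There are two difficulties:

- The TD solution is a nonconvex function of $\Phi$, and it creates bad local minima even when $\Phi$ is unconstrained (Example 1).
- A basis that represents the cost vector well need not be good for TD. With discount factor $\alpha$, the squared TD error can be $1/(1-\alpha^2)$ times the squared projection error [5], [7], [8]. For a given basis and few samples, a factor of this order is unavoidable [6].

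We overcome both for on-policy evaluation with ridge-regularized TD and unconstrained basis functions. Let the columns of a matrix $G$ be *prototypes* of the cost vectors of interest, such as hand-designed features. For a tolerance $\tau>0$, put $\gamma=\log\det(I+G^*G/\tau)$. We construct a criterion $F$ with the following property. If

$$m\ \ge\ c_0\,\frac{\gamma}{\epsilon^2}\,\log^2\frac{2}{\epsilon(1-\alpha)},$$

with $c_0$ a universal constant, then gradient descent from almost every small initial $\Phi$ converges. For every one-stage cost, the limiting basis gives a TD approximation $x$ of the true cost vector $J$ with

$$\|x-J\|^2\le(1+\epsilon)\min_a\big\{\|J-Ga\|^2+\tau\|a\|^2\big\}.$$

The horizon has disappeared from the error bound and enters the number of basis functions only through a logarithm. The same result holds for the Bellman error. A variant with negative curvature steps needs a polynomial number of iterations, independent of $n$.

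The closest global results known to us concern other settings. Dus [9] shows that least squares regression has no spurious local minima over subspaces. Feature dynamics under TD have been analyzed for reversible chains [10] and for real diagonalizable transition matrices [11]. Ghosh and Bellemare [12] obtain stable bases from invariant subspaces. Chang et al. [13] assume a globally minimized criterion over a class that contains a Bellman complete basis. Log-determinant criteria for feature selection appear in [14].

Our proof uses three known ideas. A spare column turns second-order conditions on $\Phi$ into first-order conditions on $\Phi\Phi^*$ [15], [16]. Lyapunov equations yield descent directions, as in linear-quadratic control [17], [18]. Lyapunov equations with low rank data have rapidly decaying solutions [19], [20]. The contribution is a criterion for which all three apply together.

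Section II defines the criterion, and Section III proves the main results. Section IV treats optimal stopping.

## II. Linear Equations: Regularized TD and Policy Evaluation

Let $P$ be an irreducible transition matrix with invariant distribution $\xi$, and let $\Xi=\mathrm{diag}(\xi)$. We give $\Re^n$ the inner product $x'\Xi y$ and give coefficient spaces the usual one. A star denotes the adjoint, so $\Phi^*=\Phi'\Xi$. For matrices, $\|\cdot\|$ is the operator norm and $\|M\|_F^2=\operatorname{tr}M^*M$. Gradients refer to the latter norm.

Let $A=I-\alpha P$ with $\alpha\in(0,1)$. A one-stage cost $g$ has cost vector $J=A^{-1}g$. The only property of $A$ that we use is

$$\|I-A\|\le\alpha. \tag{1}$$

### A. A Difficulty with the Bellman Error

**Example 1.** Let $P=\mathbf 1\xi'$ and $g=\mathbf 1$. Let $\Phi$ have $m<n$ independent columns, let $\Pi$ be the projection on its range, and put $t=\|\Pi\mathbf 1\|^2$. The solution of $x=\Pi(g+\alpha Px)$ is $\Pi\mathbf 1/(1-\alpha t)$, and its squared Bellman error is

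$$\frac{1-t}{(1-\alpha t)^2}.$$

For $\alpha>1/2$, this is increasing on $0\le t\le 2-1/\alpha$. So a continuous descent path that starts with $t<2-1/\alpha$ can only decrease $t$. Every basis orthogonal to $J$ is a local minimum, and there $x=0$.

The squared relative distance from $J$ to the range of $\Phi$ is $1-t$. Thus for $\alpha=0.99$, descent cannot improve any basis whose relative projection error exceeds 11%. □

### B. The Adaptation Criterion

We use LSTD with a unit ridge term:

$$x=\Phi r,\qquad (I+\Phi^*A\Phi)\,r=\Phi^*g. \tag{2}$$

Equivalently, $x=\Phi\Phi^*(g-Ax)$. The columns of $\Phi$ need not be independent. Their scale sets the strength of the regularization, and it is adapted along with their directions.

We treat two measures of error together. Each has the form $Eh$, where

$$E=(I+BYY^*)^{-1}$$

and $h,Y,B$ are as follows.

| Case | $h$ | $Eh$ | $Y$ | $B$ |
|---|---|---|---|---|
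| Bellman error | $g$ | $g-Ax$ | $\Phi$ | $A$ |
| Cost error | $J$ | $J-x$ | $A^*\Phi$ | $(A^*)^{-1}$ |

In both cases $Z:=Y^*BY=\Phi^*A\Phi$. Put $\kappa=2/(1-\alpha)$. Equation (1) gives $\langle v,Av\rangle\ge(1-\alpha)\|v\|^2$ and $2\langle v,Av\rangle\ge\|Av\|^2$. Hence in both cases

$$\langle v,Bv\rangle\ge\frac{\|v\|^2}{\kappa},\qquad \langle v,B^{-1}v\rangle\ge\frac{\|v\|^2}{\kappa},\qquad \|B\|,\ \|B^{-1}\|\le\kappa. \tag{3}$$

Fix a nonzero $n\times k$ matrix $G$ of prototypes for $h$, a tolerance $\tau>0$, and $\epsilon\in(0,1]$. Define

$$C=I+GG^*/\tau,\qquad \gamma=\log\det C,\qquad \Sigma=ECE^*,\qquad H=I-E.$$

Our goal is the bound

$$\|Eh\|^2\le(1+\epsilon)\min_a\big\{\|h-Ga\|^2+\tau\|a\|^2\big\}\qquad\text{for all }h. \tag{4}$$

The minimum equals $\langle h,C^{-1}h\rangle$, so (4) is equivalent to $\|\Sigma\|\le1+\epsilon$.

Let $w(\sigma)=0$ for $\sigma\le1+\epsilon/2$ and $w(\sigma)=4$ for $\sigma\ge1+\epsilon$. In between, let $w(\sigma)=4(10t^3-15t^4+6t^5)$ with $t=2(\sigma-1)/\epsilon-1$. Put $\psi(\sigma)=\int_1^\sigma w(t)\,dt/t$. The criterion is

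$$F(\Phi)=\operatorname{tr}\psi(\Sigma)+\|H\|_F^2+2\log\det(I+Z). \tag{5}$$

The first term penalizes violations of (4). The second is the mean square response of the approximation to white noise in $h$. The third involves the LSTD matrix of (2). All three are nonnegative, and $F(0)\le4\gamma$. Hence the set $\{F\le5\gamma\}$ contains all sufficiently small $\Phi$.

The criterion requires only low order matrices. Let $\mathcal D=[BY,\ Y,\ G]$. Since $H=BY(I+Z)^{-1}Y^*$, we have $\Sigma=I+\mathcal D\Theta\mathcal D^*$, where $\Theta$ is a rational function of $\mathcal D^*\mathcal D$. The eigenvalues of $\Sigma$ other than 1 are those of $I+\Theta\mathcal D^*\mathcal D$. So $F$ is a function of the Gram matrix $\mathcal D^*\mathcal D$, of order $2m+k$.

In the Bellman error case, this matrix and its derivatives are averages over a state and two independent successors, as in [2, Example 2]. In the cost error case, predecessors replace successors.

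## III. Global Analysis of the Criterion

We show first that when (4) fails, some new basis function would lower $F$. We then show that at a nearly stationary point with $F\le5\gamma$, a column is available to become that function.

### A. Derivatives

Put $K=YY^*$, $Q=(B^{-1}+K)^{-1}$, and $R=(I+Z)^{-1}$. Direct multiplication gives

$$E=QB^{-1},\qquad H=QK,\qquad QY=BYR,\qquad Y^*E=RY^*. \tag{6}$$

By (3), $\|Q\|\le\kappa$, $\|E\|\le\kappa^2$, and $\|R\|\le1$.

Every vector $v$ decomposes as $v=\tilde v+Yd$, with $\tilde v=B^{-1}Qv$ and $d=Y^*Qv$. Then

$$\langle v,Qv\rangle=\langle\tilde v,B\tilde v\rangle+\|d\|^2\ \ge\ \frac{\max\{\|\tilde v\|^2,\|Qv\|^2\}}{\kappa}+\|Y^*Qv\|^2. \tag{7}$$

The same argument with adjoints gives $\langle v,Qv\rangle\ge\|Y^*Q^*v\|^2$.

Since $\det(I+Z)=\det(I+BK)$, we can write $F=\mathcal F(K)$. Let $\Lambda$ be the gradient of $\mathcal F$ on self-adjoint matrices, so that $\nabla_YF=2\Lambda Y$.

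For a self-adjoint direction $\dot K$, put $N=Q\dot K$. Replacing $K$ by $K+t\dot K$ replaces $E$ by $(I+tN)^{-1}E$. Therefore $\dot E=-NE$ and $\dot\Sigma=-N\Sigma-\Sigma N^*$. With $W=w(\Sigma)$,

$$\operatorname{tr}(\Lambda\dot K)=2\operatorname{tr}\big[(-W+EH^*+I)N\big]. \tag{9}$$

The three summands correspond to the three terms of (5).

**Lemma 1.** *There is a universal constant $c_1\ge1$ such that $|\mathcal F''(K)[\dot K,\dot K]|\le c_1\kappa^6\epsilon^{-1}\|\dot K\|_F^2$.*

*Proof:* In an eigenbasis of $\Sigma$,

$$\dot W_{ij}=-w[\sigma_i,\sigma_j]\,(N_{ij}\sigma_j+\sigma_iN_{ji}),$$

where $w[\cdot,\cdot]$ is the divided difference. We have $0\le w\le4$ and $|w'|\le15/\epsilon$, and $w$ is constant on $[2,\infty)$. Considering separately $\max\{a,b\}\le4$ and $\max\{a,b\}>4$ gives $|w[a,b]|\max\{a,b\}\le60/\epsilon$. Hence $\|\dot W\|_F\le120\|N\|_F/\epsilon$.

Now differentiate (9), using $\dot N=-N^2$, $\dot H=-\dot E=NE$, $\|E\|\le\kappa^2$, and $\|N\|_F\le\kappa\|\dot K\|_F$. ∎

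### B. A Direction of Improvement

**Lemma 2.** *If $\|\Sigma\|>1+\epsilon$ and $\|\nabla_YF\|_F\le(\kappa^3\|C\|)^{-1/2}$, then $\Lambda$ has an eigenvalue at most $-1/\kappa$.*

*Proof:* Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma>1+\epsilon$, so $Wu=4u$. By (7), $Q+Q^*$ is positive definite. Define

$$v_t=e^{-tQ}u,\qquad \dot K=\int_0^\infty v_tv_t^*\,dt.$$

Then $N=Q\dot K$ satisfies $N+N^*=uu^*$. In particular $\int\langle v_t,Qv_t\rangle\,dt=\operatorname{tr}N=1/2$. By (7) and its adjoint version,

$$|\operatorname{tr}(HN)|=\Big|\int\langle Y^*Q^*v_t,\ Y^*Qv_t\rangle\,dt\Big|\le\frac12.$$

Substituting $EH^*=I-H-EE^*$ in (9), we obtain

$$\int\langle v_t,\Lambda v_t\rangle\,dt=\langle u,(2I-W-EE^*)u\rangle-2\operatorname{tr}(HN)\le2-4+1=-1. \tag{10}$$

Write $v_t=\tilde v_t+Yd_t$ as in (7). Then $\int\|\tilde v_t\|^2dt\le\kappa/2$ and $\int\|d_t\|^2dt\le1/2$.

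To bound $v_t$ itself, note that $u=Ez$ with $z=CE^*u/\sigma$, and $\|z\|^2\le\|C\|$. Thus $v_t=Qy_t$ with $y_t=e^{-tQ}B^{-1}z$, and (7) gives

$$\int\|v_t\|^2dt\le\kappa\int\langle y_t,Qy_t\rangle\,dt=\frac\kappa2\|B^{-1}z\|^2\le\frac{\kappa^3\|C\|}{2}.$$

Finally,

$$\langle v_t,\Lambda v_t\rangle-\langle\tilde v_t,\Lambda\tilde v_t\rangle=\langle v_t+\tilde v_t,\ \Lambda Yd_t\rangle.$$

By the Cauchy–Schwarz inequality, the integral of the right side is at most $\|\Lambda Y\|(\kappa^3\|C\|)^{1/2}\le1/2$ in absolute value. So (10) gives $\int\langle\tilde v_t,\Lambda\tilde v_t\rangle\,dt\le-1/2$. Since $\int\|\tilde v_t\|^2dt\le\kappa/2$, the claim follows. ∎

### C. Existence of a Spare Column

The next lemma is the source of the polylogarithmic dependence on the horizon. The first term of $F$ acts through few directions. In the other directions, the second term forces the singular values of $Y$ to decay geometrically.

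We use the theorem of Crouzeix and Palencia [21]: if $f$ is a rational function with no poles in the numerical range of a matrix $M$, then $\|f(M)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range.

**Lemma 3.** *There is a universal constant $c_2$ with the following property. Let $0<\eta\le1$ and $m\ge c_2\gamma\epsilon^{-2}\log^2(\kappa/\eta)$. If $F\le5\gamma$ and $\|\nabla_YF\|_F<\eta^2\kappa^{-3/2}$, then $\|Ya\|\le\eta$ for some unit vector $a\in\Re^m$.*

*Proof:* Suppose instead that $D:=Y^*Y\succeq\eta^2I$. We construct a direction in which $F$ has a large derivative.

*Step 1: rank bounds.* Since $\|H\|_F^2\le5\gamma$, at most $320\gamma/\epsilon^2$ singular values of $H$ exceed $\epsilon/8$. At most $9\gamma/\epsilon$ eigenvalues of $C$ exceed $1+\epsilon/8$. Hence on a subspace of codimension at most $329\gamma/\epsilon^2$,

$$\langle v,\Sigma v\rangle\le(1+\epsilon/8)^3\|v\|^2\le(1+\epsilon/2)\|v\|^2.$$

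It follows that $\operatorname{rank}W\le329\gamma/\epsilon^2$.

By (3), $Z+Z^*\succeq2D/\kappa$. So

$$\det(I+Z^*Z+2D/\kappa)\le\det(I+Z)^2\le e^{F}\le e^{5\gamma}. \tag{11}$$

Therefore at most $5\gamma$ eigenvalues of $D$ exceed $\kappa$, and at most $23\gamma$ singular values of $Z$ exceed $1/2$. The latter bound also holds for $I-R=RZ$.

Let $D_0$ be $D$ with its eigenvalues capped at $\kappa$. Choose $R_0$ with $\|I-R_0\|\le1/2$ and $\operatorname{rank}(R-R_0)\le23\gamma$. Put

$$M=DR^*,\qquad M_0=D_0R_0^*.$$

Then $\operatorname{rank}(M-M_0)\le28\gamma$.

*Step 2: a rational function that is small at $M_0$.* The matrix $M_0$ is similar, through $D_0^{1/2}$, to $D_0^{1/2}R_0^*D_0^{1/2}$. Each point of the numerical range of the latter has the form $z=\rho(1+\zeta)$, with $\eta^2\le\rho\le\kappa$ and $|\zeta|\le1/2$.

Consider the shifts $t=2^i\eta^2$, for $0\le i\le\lceil\log_2(\kappa/\eta^2)\rceil$. All of them satisfy $|z-t|\le|z+t|$. One of them lies in $[\rho,2\rho]$, and for that one

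$$\Big|\frac{z-t}{z+t}\Big|^2=1-\frac{4\operatorname{Re}(z/t)}{|1+z/t|^2}\le\frac{21}{25}.$$

Let $t_1,\dots,t_p$ consist of $\ell$ repetitions of this list of shifts. For $a_0\in\Re^m$, define the alternating direction iterates

$$a_j=(M_0-t_jI)(M_0+t_jI)^{-1}a_{j-1},\qquad b_j=\sqrt{2t_j}\,(M_0+t_jI)^{-1}a_{j-1}.$$

The Crouzeix–Palencia theorem gives $\|a_p\|\le(1+\sqrt2)(\sqrt\kappa/\eta)(21/25)^{\ell/2}\|a_0\|$. So with $\ell=O(\log(\kappa/\eta))$, and hence $p=O(\log^2(\kappa/\eta))$, we have

$$\|a_p\|\le\frac{\eta}{2\kappa^{3/2}}\,\|a_0\|. \tag{12}$$

Expanding the definitions also gives

$$M_0b_jb_j^*+b_jb_j^*M_0^*=a_{j-1}a_{j-1}^*-a_ja_j^*. \tag{13}$$

*Step 3: choice of $a_0$.* Require $(R-R_0)a_0=0$ and, for $j=1,\dots,p$,

$$WYb_j=0,\qquad (D-D_0)b_j=0,\qquad (R-R_0)b_j=0,\qquad (M-M_0)b_j=0.$$

These are at most $408\,p\gamma/\epsilon^2$ linear conditions on $a_0$. For $c_2$ large enough this number is less than $m$, so there is a solution $a_0\ne0$. Put $S=\sum_jb_jb_j^*$, which is nonzero. By (13),

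$$MS+SM^*=a_0a_0^*-a_pa_p^*.$$

*Step 4: the derivative along $\dot K=YSY^*$.* We examine the three terms of (9). The first vanishes because $WYb_j=0$.

For the second, put $\Omega=(QY)^*QY$. By (6),

$$2\operatorname{tr}(EH^*N)=2\operatorname{tr}(RD\,\Omega S)=\operatorname{tr}\big[\Omega(MS+SM^*)\big]=\|QYa_0\|^2-\|QYa_p\|^2.$$

Since $\|Ra_0\|\ge\|a_0\|/2$, we have $\|QYa_0\|=\|BYRa_0\|\ge\eta\|a_0\|/(2\kappa)$. By (7),

$$\|QYa_p\|^2\le\kappa\langle a_p,(I-R)a_p\rangle\le\kappa\|a_p\|^2.$$

So (12) makes the second term nonnegative.

For the third term, apply (7) to $v=Yb_j$, for which $\tilde v=YRb_j$:

$$2\operatorname{tr}N=2\sum_j\langle Yb_j,QYb_j\rangle\ge\frac2\kappa\sum_j\|YRb_j\|^2\ge\frac{\eta^2}{2\kappa}\sum_j\|b_j\|^2.$$

On the other hand, $(D-D_0)b_j=0$ implies $\|Yb_j\|\le\sqrt\kappa\,\|b_j\|$. Therefore

$$\operatorname{tr}(\Lambda\dot K)=\sum_j\langle Yb_j,\Lambda Yb_j\rangle\le\sqrt\kappa\,\|\Lambda Y\|\sum_j\|b_j\|^2.$$

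Comparing the two bounds gives $\|\nabla_YF\|_F\ge2\|\Lambda Y\|\ge\eta^2\kappa^{-3/2}$, a contradiction. ∎

### D. Stationary Points and Convergence

**Proposition 1.** *There is a universal constant $c_0$ for which the following holds, in both the Bellman error case and the cost error case. Assume (1) and*

$$m\ge c_0\,\gamma\,\epsilon^{-2}\log^2(\kappa/\epsilon). \tag{14}$$

*Put $\delta=\epsilon/(c_0\kappa^{10}\|C\|^{1/2})$. Then (4) holds at every $\Phi$ such that*

$$F(\Phi)\le5\gamma,\qquad \|\nabla F(\Phi)\|_F\le\delta,\qquad \nabla^2F(\Phi)\succeq-\kappa^{-3}I. \tag{15}$$

*In particular, it holds at every local minimum with $F\le5\gamma$.*

*Proof:* Suppose that (4) fails, so $\|\Sigma\|>1+\epsilon$. Put $\eta^2=\epsilon/(4c_1\kappa^7)$. Then $\log(\kappa/\eta)=O(\log(\kappa/\epsilon))$. Also $\|\nabla_YF\|_F\le\kappa\delta$, since $\|A^{-1}\|\le\kappa/2$.

For $c_0$ large enough, Lemmas 2 and 3 both apply. They give unit vectors $v$ and $a$ with $\langle v,\Lambda v\rangle\le-1/\kappa$ and $\|Ya\|\le\eta$. Along the line $Y+tva^*$, the matrix $K$ becomes

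$$K+t\dot K+t^2vv^*,\qquad \dot K=v(Ya)^*+(Ya)v^*,$$

and $\|\dot K\|_F\le2\eta$. By Lemma 1, the second derivative of $F$ at $t=0$ is

$$2\langle v,\Lambda v\rangle+\mathcal F''(K)[\dot K,\dot K]\le-\frac2\kappa+\frac{4c_1\kappa^6\eta^2}{\epsilon}=-\frac1\kappa.$$

The corresponding direction in $\Phi$ has norm at most $\kappa/2$. So $\nabla^2F(\Phi)$ has an eigenvalue at most $-4\kappa^{-3}$, contradicting (15). ∎

**Proposition 2.** *Assume (1) and (14). There is a number $L$, bounded by a universal polynomial in $m$, $\kappa$, $\|C\|$, and $1/\epsilon$, with the following properties.*

*(a) Fix a stepsize in $(0,1/L)$. For almost every $\Phi_0$ with $F(\Phi_0)\le5\gamma$, gradient descent with exact gradients converges to a basis that satisfies (4).*

*(b) Start from $\Phi=0$. If $\|\nabla F\|_F>\delta$, take a gradient step with stepsize $1/L$. Otherwise, if $\nabla^2F$ has an eigenvalue below $-\kappa^{-3}$, move a distance $\kappa^{-3}/L$ along a corresponding eigenvector, with the sign for which the directional derivative is nonpositive. Otherwise stop. The method stops within $5\gamma\max\{2L/\delta^2,\,3L^2\kappa^9\}$ steps, at a basis that satisfies (4).*

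*Proof:* We first bound the second and third derivatives of $F$ along unit directions, uniformly in $Y$. The matrix

$$\mathcal M=\begin{pmatrix}B^{-1}&Y\\-Y^*&I\end{pmatrix}$$

is affine in $Y$, and its self-adjoint part is at least $I/\kappa$. The upper left block of $\mathcal M^{-1}$ is $Q$, and $\det\mathcal M=\det B^{-1}\det(I+Z)$.

Along a unit direction, the $j$th derivative of $\mathcal M^{-1}$, for $j\ge1$, has rank at most $2m$ and norm at most $j!\,\kappa^{j+1}$. This bounds the derivatives of the last two terms of (5), since $H$ has rank at most $m$. It also shows that the first three derivatives of $\Sigma$ have rank $O(m)$ and norm polynomial in $\kappa$ and $\|C\|$.

The derivative of the first term of (5) is $\operatorname{tr}(\psi'(\Sigma)\dot\Sigma)$. Extended by zero, $\psi'$ has norm $O(\epsilon^{-3})$ in the Sobolev space $H^3(\Re)$. Hence

$$\psi'(\Sigma)=\int\varphi(s)e^{is\Sigma}ds,\qquad \int(1+s^2)|\varphi(s)|\,ds=O(\epsilon^{-3}).$$

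By Duhamel's formula, the first two derivatives of $e^{is\Sigma}$ have norms at most $|s|\,\|\dot\Sigma\|$ and $s^2\|\dot\Sigma\|^2+|s|\,\|\ddot\Sigma\|$. Each term in the second and third derivatives of $\operatorname{tr}\psi(\Sigma)$ is thus the trace of a matrix of rank $O(m)$ and polynomial norm. Passing from $Y$ to $\Phi$ costs a constant factor, since $\|A\|\le2$. Let $L$ be the resulting bound on both derivatives.

(a) The iterates decrease $F$, and they are bounded by (11). The function $F$ is built from semialgebraic operations and logarithms, so it is definable in an o-minimal structure and has the Kurdyka–Łojasiewicz property. For such a function with $L$-Lipschitz gradient, a bounded gradient descent sequence with stepsize below $1/L$ converges to a stationary point [22].

For a $C^2$ function with $L$-Lipschitz gradient and such a stepsize, the initial points that converge to a stationary point with a negative Hessian eigenvalue form a null set [23]. Outside that set, Proposition 1 applies to the limit.

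(b) By Taylor's theorem, the two kinds of step decrease $F$ by at least $\delta^2/(2L)$ and $1/(3L^2\kappa^9)$, respectively. Since $F\ge0$ and $F(0)\le4\gamma$, the bound on the number of steps follows. The final point satisfies (15). ∎

### E. Examples

**Example 2** (Competing with the best basis). Let the columns of $G$ be the one-stage costs of $k$ problems with the same transition matrix. Denote the singular values of $G$ by $\mu_1\ge\mu_2\ge\cdots$, and put $\mathrm{OPT}_s=\sum_{i>s}\mu_i^2$. This is the least total squared Bellman error attainable in any $s$-dimensional subspace, by any method.

Suppose $\mathrm{OPT}_s>0$, and take $\tau=\epsilon\,\mathrm{OPT}_s/s$. Summing (4) over the columns of $G$ gives

$$\|EG\|_F^2\le(1+\epsilon)\sum_i\frac{\tau\mu_i^2}{\tau+\mu_i^2}\le(1+\epsilon)^2\,\mathrm{OPT}_s.$$

Moreover,

$$\gamma\le\frac s\epsilon+s\log\Big(1+\frac{\|G\|_F^2}{\epsilon\,\mathrm{OPT}_s}\Big).$$

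So for fixed $\epsilon$, gradient descent nearly matches the globally best $s$ basis functions, using $s$ times logarithmic factors. □

**Example 3** (Removing the error amplification of TD). Consider the cost error case. Let the columns of $G$ be an orthonormal basis of a given $s$-dimensional feature space $\mathcal S$. Then $\gamma=s\log(1+1/\tau)$, and (4) gives

$$\|x-J\|^2\le(1+\epsilon)\big(\operatorname{dist}(J,\mathcal S)^2+\tau\|J\|^2\big)\qquad\text{for all }g. \tag{16}$$

The adaptation uses $P$ and $\mathcal S$ but not $g$. For TD(0) on $\mathcal S$ itself, the factor multiplying $\operatorname{dist}(J,\mathcal S)^2$ can be $1/(1-\alpha^2)$.

Since $E$ is the identity on the null space of $Y^*$, (16) requires $m\ge s$ whenever $(1+\epsilon)\tau<1$. For fixed $\epsilon$, condition (14) is therefore sharp up to logarithmic factors. □

**Example 4** (Other settings). Condition (1) holds for the TD($\lambda$) equation, with $\alpha(1-\lambda)/(1-\alpha\lambda)$ in place of $\alpha$.

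It also holds for the compression of $A$ to any subspace $U$. So the results apply when the basis functions are arbitrary linear combinations of a fixed dictionary spanning $U$. The two errors then become the projected Bellman error and the distance to the TD solution on $U$. □

## IV. Nonlinear Equations: Optimal Stopping

Let $T(x)=g+\alpha P\min\{c,x\}$, where $c$ is the stopping cost. This is an $\alpha$-contraction in our norm [24]. With $K=\Phi\Phi^*$, the counterpart of (2) is

$$x=K\Delta,\qquad \Delta=T(x)-x. \tag{17}$$

It can be written as $x=K(I+K)^{-1}T(x)$, so it has a unique solution, which is locally Lipschitz in $K$.

The solution need not be differentiable, which led [2] to smooth $T$. For a single problem, the local minima can be analyzed without smoothing.

**Proposition 3.** *Let $m\ge2$, $\tau>0$, and let $\Phi$ be unconstrained. Every local minimum of*

$$\|\Delta\|^2+2\tau\log\det\big(I+(1-\alpha)\Phi^*\Phi\big)$$

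*satisfies $\|\Delta\|^2\le\tau$.*

*Proof:* Suppose $\Phi$ has rank at least 2. Choose a unit vector $a$ with $\Phi a\ne0$ and $\langle\Phi a,\Delta\rangle=0$. For small $t>0$, replacing $\Phi$ by $\Phi(I-taa^*)$ leaves $K\Delta$ unchanged, and hence also the solution of (17). It strictly decreases the determinant. So at a local minimum the rank is at most 1, and $\Phi a=0$ for some unit vector $a$.

Assume $\Delta\ne0$, and replace $\Phi$ by $\Phi+\sqrt t\,\Delta a^*$. Then $K$ becomes $K+t\Delta\Delta^*$. Let $y$ and $z$ be the resulting changes in $x$ and $\Delta$, both $O(t)$. By (17),

$$y-Kz=\rho\Delta,\qquad \rho=t\|\Delta\|^2+O(t^2).$$

Put $\omega=\langle\Delta,((1-\alpha)^{-1}I+K)^{-1}\Delta\rangle>0$. The contraction property gives $-\langle z,y\rangle\ge(1-\alpha)\|y\|^2$. Therefore

$$-\rho\langle z,\Delta\rangle\ge(1-\alpha)\|y\|^2+\langle z,Kz\rangle\ge\rho^2\omega.$$

The last step is the Cauchy–Schwarz inequality, applied to the inner product of $y-Kz$ with $((1-\alpha)^{-1}I+K)^{-1}\Delta$.

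So $\|\Delta\|^2$ decreases by at least $2t\|\Delta\|^2\omega-O(t^2)$. The log-determinant increases by $\log(1+t\omega)$. Local minimality forces $\|\Delta\|^2\le\tau$. ∎

A guarantee like (16), for all one-stage costs at once, is impossible for optimal stopping.

**Example 5.** Let $P=\mathbf 1\mathbf 1'/n$ and $c=0$. Suppose $(1-\alpha)n$ is an integer and $m+1\le n/2$. Given any $\Phi$, let $V$ be the span of $\mathbf 1$ and the columns of $\Phi$.

For a set $\mathcal I$ of $(1-\alpha)n$ states, let $g$ be the projection of its indicator on $V^\perp$. For a uniformly random $\mathcal I$, the mean of $\|g\|^2$ is $\alpha(1-\alpha)(n-\dim V)/(n-1)$. So we can fix $\mathcal I$ with $\|g\|^2\ge\alpha(1-\alpha)/2$.

Since $Kg=0$, the solution of (17) is $x=0$. The fixed point of $T$ is $\bar x=g+q\mathbf 1$, where

$$q=\frac\alpha n\sum_i\min\{0,g_i+q\}\le\frac\alpha n\sum_{i\notin\mathcal I}(g_i+q)=\alpha\big(\alpha q-\|g\|^2\big).$$

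Thus $|q|\ge\alpha\|g\|^2/(1-\alpha^2)$. Taking $\mathcal S$ to be the constants, we get

$$\|x-\bar x\|^2\ \ge\ q^2\ \ge\ \frac{\alpha^3}{8(1-\alpha)}\operatorname{dist}(\bar x,\mathcal S)^2.$$

For $\tau\le1-\alpha$ and $\alpha$ near 1, the factor $1+\epsilon$ in (16) must therefore be replaced by one of order $1/(1-\alpha)$, however the basis is chosen. □

## V. Discussion

For regularized TD with unconstrained basis functions, the criterion (5) lets a local method find a basis that is both expressive and nearly free of the usual error amplification. Example 1 shows that the original scheme lacks this property, and Example 5 shows that linearity of the Bellman equation matters.

The results have several limits. They use on-policy weights through (1), and Proposition 1 says nothing about stationary points with $F>5\gamma$. The constants are large. The iteration bound is polynomial, not polylogarithmic, in the horizon and in $\|C\|$, and the cost of an iteration grows with the number of parameters. Proposition 3 describes local minima and does not assert convergence of an algorithm.

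We have not analyzed the simulation noise in the Gram matrix $\mathcal D^*\mathcal D$. Nor do we cover restricted nonlinear families such as radial basis functions. For those, the shrinking direction of Lemma 3 remains available if the columns can be mixed linearly, but the new basis function supplied by Lemma 2 may lie outside the family.

## References

[1] I. Menache, S. Mannor, and N. Shimkin, "Basis function adaptation in temporal difference reinforcement learning," *Ann. Oper. Res.*, vol. 134, 2005.

[2] H. Yu and D. P. Bertsekas, "Basis function adaptation methods for cost approximation in MDP," in *Proc. IEEE ADPRL*, 2009.

[3] D. Di Castro and S. Mannor, "Adaptive bases for reinforcement learning," arXiv:1005.0125, 2010.

[4] S. Bhatnagar, V. S. Borkar, and K. J. Prabuchandran, "Feature search in the Grassmanian in online reinforcement learning," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

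[5] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Contr.*, vol. 42, 1997.

[6] W. Mou, A. Pananjady, and M. J. Wainwright, "Optimal oracle inequalities for solving projected fixed-point equations," arXiv:2012.05299, 2020.

[7] H. Yu and D. P. Bertsekas, "Error bounds for approximations from projected linear equations," *Math. Oper. Res.*, vol. 35, 2010.

[8] B. Scherrer, "Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view," in *Proc. ICML*, 2010.

[9] M. Dus, "Grassmannian geometry and global convergence of variable projection for neural networks," arXiv:2601.22897, 2026.

[10] Y. Tang and R. Munos, "Towards a better understanding of representation dynamics under TD-learning," in *Proc. ICML*, 2023.

[11] C. Le Lan et al., "Bootstrapped representations in reinforcement learning," in *Proc. ICML*, 2023.

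[12] D. Ghosh and M. G. Bellemare, "Representations for stable off-policy reinforcement learning," in *Proc. ICML*, 2020.

[13] J. D. Chang, K. Wang, N. Kallus, and W. Sun, "Learning Bellman complete representations for offline policy evaluation," in *Proc. ICML*, 2022.

[14] T. Jung and P. Stone, "Feature selection for value function approximation using Bayesian model selection," in *Proc. ECML PKDD*, 2009.

[15] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[16] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[17] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automat. Contr.*, vol. 13, 1968.

[18] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

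[19] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case," *Systems Control Lett.*, vol. 40, 2000.

[20] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[21] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[22] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[23] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[24] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Trans. Automat. Contr.*, vol. 44, 1999.
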